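# Minimum Entropy Estimation with Sample Spacings: the threshold for adaptivity and the limit laws below it

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the regression estimator that minimizes the $m$-spacing entropy of the symmetrized residuals, where $m=o(n)$ grows at least as a power of $n$. The model is smooth and identifiable, with an i.i.d. design and a compact convex parameter set; the location model is included. If $m/n^{2/3}\to\infty$, the estimator is efficient for every symmetric error density with finite Fisher information. This threshold is sharp: for $m\gg n^{3/5}$, the efficient covariance is multiplied by an explicit factor $1+\mathrm{const}\cdot n^2/m^3$. For $m$ proportional to $n^{3/5}$, the error has order $n^{-2/5}$ and its limit is the minimizer of a Gaussian field with parabolic drift. For $m\ll n^{3/5}$, under an additional condition on the tails and the design, the limit is normal again and the error has order $[nm\log(n^3/m^5)]^{-1/4}$.

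**Key words:** Adaptive estimation, entropy, Gaussian extremes, sample spacings, semi-parametric models

## 1 Introduction

We observe
$$Y_j=\eta(\bar\theta,X_j)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
where $\eta$ is known, $\bar\theta\in\Theta\subset\mathbb R^p$, and the errors have an unknown symmetric density $f$. An estimator is *adaptive* if it attains the asymptotic information bound of the model in which $f$ is known. Following Stein (1956), Stone (1975) and Bickel (1982) obtained such estimators by correcting a preliminary estimate with an estimated score.

Pronzato, Thierry and Wolsztynski (2004), PTW below, proposed instead to minimize an estimate of the entropy of the symmetrized residuals. They worked with kernels and left the last step of the proof of adaptivity open. They also asked what happens with other entropy estimates, such as sample spacings, and with residuals pooled over a design without replications. Kernel criteria have since been studied by Wolsztynski et al. (2005), Yuan and De Gooijer (2007) and Liu and Mu (2026). The last paper proves efficiency for smooth densities and a polynomial range of bandwidths.

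We answer the question for spacings, with pooled residuals. The spacing criterion needs no kernel, scale estimate, trimming or preliminary estimator. Its value at a fixed parameter is well understood (Vasicek, 1976; van Es, 1992; Beirlant et al., 1997), and it is minimized in independent component analysis, usually with $m\approx\sqrt n$ (Learned-Miller and Fisher, 2003). We know of no earlier limit law for its minimizer. Maximum spacing estimators (Ekström et al., 2020) are different, since they use a known parametric distribution. Hájek (1962) and van Eeden (1970) used reciprocal spacings to estimate the score in rank procedures.

The criterion has kinks where residuals cross, so the Hessian expansion outlined by PTW is unavailable. We work only with its gradient. Section 2 states the results. Section 3 separates the criterion into an efficient part and a noise whose law at each parameter value is distribution-free. Sections 4 and 5 find the effect of this noise for large and small $m$.

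## 2 Minimizing the spacing entropy

Put $N=2n$ and $\delta=m/N$. Let $Z_1(\theta)\le\dots\le Z_N(\theta)$ be the ordered values of $\pm[Y_j-\eta(\theta,X_j)]$. Let $\hat\theta^n$ be any measurable global minimizer on $\Theta$ of
$$\hat H_n(\theta)=\frac1N\sum_{i=1}^{N-m}\log\frac{Z_{i+m}(\theta)-Z_i(\theta)}{\delta}. \tag{2}$$
Only complete $m$-spacings are used. The following assumptions hold throughout.

**H0.** $n^{c_0}\le m=o(n)$ for some $c_0>0$.

**H1.** The errors are i.i.d. Their density $f$ is symmetric and absolutely continuous, and $i(f)=\int s^2f<\infty$, where $s=-f'/f$.

**H2.** The $X_j$ are i.i.d. and independent of the errors. The set $\Theta$ is compact and convex, with $\bar\theta$ in its interior. The function $\eta(\cdot,x)$ is $C^2$ near $\Theta$, with first and second derivatives bounded uniformly in $x$. The matrix $\Sigma=\mathsf E[\nabla\eta(\bar\theta,X)\nabla\eta(\bar\theta,X)^\top]$ is positive definite, and $\eta(\theta,X)=\eta(\bar\theta,X)$ a.s. only for $\theta=\bar\theta$.

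The Fisher information matrix is $\mathbf M_F=i(f)\Sigma$. Take independent random signs $\sigma_j$, independent of the data, and set
$$d_j(\theta)=\sigma_j[\eta(\theta,X_j)-\eta(\bar\theta,X_j)],\qquad z_j=\nabla d_j(\bar\theta),\qquad \varpi=\mathsf P(d_1\not\equiv d_2)>0.$$
Here $d_1\not\equiv d_2$ means that the two functions on $\Theta$ differ. The next condition is used only for small $m$.

**H3.** For some $a>0$, as $x\downarrow0$,
$$\mathsf P\{f(\varepsilon)\le x\}+\sup_{|v|=1}\mathsf P\{|v^\top(z_1-z_2)|\le x,\ d_1\not\equiv d_2\}=O(x^a).$$

Let $\Lambda(x)=(1-|x|)_+$ and $\Lambda_2=\Lambda*\Lambda$, so that $\Lambda_2(0)=2/3$.

**Theorem 1.** *Assume H0–H2.*

*(i) If $m/n^{3/5}\to\infty$, then*
$$\sqrt{n/v_n}\,(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,\mathbf M_F^{-1}),\qquad v_n=1+\frac{8\int f^3}{i(f)}\,\frac{n^2}{m^3}.$$
*If moreover $m/n^{2/3}\to\infty$, then $\hat\theta^n$ is adaptive:*
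$$\sqrt n(\hat\theta^n-\bar\theta)=\mathbf M_F^{-1}\frac1{\sqrt n}\sum_{j=1}^ns(\varepsilon_j)\nabla\eta(\bar\theta,X_j)+o_P(1).$$

*(ii) If $m/n^{3/5}\to c\in(0,\infty)$, then*
$$n^{2/5}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\arg\min_{u\in\mathbb R^p}\{\tfrac12u^\top\mathbf M_Fu+\mathcal W(u)\},$$
*where $\mathcal W$ is the continuous, centred, stationary Gaussian field with*
$$\mathsf E[\mathcal W(u)\mathcal W(0)]=\frac1{2c}\,\mathsf E\,\Lambda_2\Big(\frac2c f(\varepsilon)(z_1-z_2)^\top u\Big).$$

*(iii) If $m/n^{3/5}\to0$ and H3 holds, then*
$$\Big[\frac{3p}{2\varpi}\,nm\log\frac{n^3}{m^5}\Big]^{1/4}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,\mathbf M_F^{-1}).$$

The limit in (ii) is not a.s. zero, because $\mathcal W(u)-\mathcal W(0)$ is a nondegenerate normal variable for $u\ne0$. Passing to subsequences therefore gives the following.

**Corollary 1.** *Assume H0–H2, and either H3 or $\liminf m/n^{3/5}>0$. Then $\hat\theta^n$ is asymptotically efficient if and only if $m/n^{2/3}\to\infty$. It is $\sqrt n$-consistent if and only if $\liminf m/n^{2/3}>0$.*

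The threshold does not depend on $f$. Above it, one sequence such as $m=\lfloor n^{3/4}\rfloor$ serves every density in H1, whatever its tails or zeros, even if its entropy is infinite.

*Example.* Suppose that $\mathsf E|\varepsilon|^b<\infty$ for some $b>0$. Since $\mathsf P\{f(\varepsilon)\le x\}\le2\sqrt x+\mathsf P\{|\varepsilon|>x^{-1/2}\}$, H3 holds in the location model, with $\varpi=1/2$. It also holds, with $\varpi=1$, for $\eta=\theta^\top x$ when $X$ is bounded and has a bounded density on $\mathbb R^p$. For $m\sim n^\nu$, the error in these models has the following order.

| $0<\nu<3/5$ | $3/5\le\nu\le2/3$ | $2/3\le\nu<1$ |
|---|---|---|
| $n^{-(1+\nu)/4}(\log n)^{-1/4}$ | $n^{-(3\nu-1)/2}$ | $n^{-1/2}$ |

The customary choice $m\approx\sqrt n$ thus gives only $n^{-3/8}(\log n)^{-1/4}$.

The proof has three steps.

A) Subtract from $\hat H_n$ a statistic $S(\theta)$ of uniform spacings, and show that the rest behaves as an efficient criterion. At a fixed $\theta$, such a decomposition goes back to Vasicek (1976).

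B) Approximate $S$ by a degenerate $U$-statistic $W$. It has size $(nm)^{-1/2}$ and varies on the scale $\delta$. When the estimation error is $o(\delta)$, only its gradient matters. This inflates the variance, as in the small bandwidth asymptotics of Cattaneo et al. (2014).

C) When the error is much larger than $\delta$, locate the minimum among the many extremes of $W$.

We write
$$t=\theta-\bar\theta,\qquad \tau=n^{1/2}m^{-3/2},\qquad r=n^{-1/2}+\tau,\qquad\lambda=(\log n)^2.$$
The norm of $L^q(\mathsf P)$ is $\|\cdot\|_q$, where $q\ge2$ is fixed but arbitrary, and that of $L^2(0,1)$ is $\|\cdot\|$. Constants $C$ may depend on the model and on $q$, and $n$ is large.

We use three moment inequalities. For i.i.d. centred $A_j$ with $|A_j|\le B$, Bernstein's inequality gives
$$\Big\|\sum_{j\le n}A_j\Big\|_q\le C(\sqrt n\,\|A_1\|_2+B). \tag{3}$$
For martingale differences, Burkholder's inequality gives $\|\sum_{j\le n}D_j\|_q\le C\sqrt n\max_j\|D_j\|_q$. Finally, let $A$ be a function of independent variables, and let $A^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. Then (Boucheron et al., 2005, Theorem 2)
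$$\|A-\mathsf EA\|_q\le C\Big\|\Big(\sum_j|A-A^{(j)}|^2\Big)^{1/2}\Big\|_q. \tag{4}$$

## 3 The efficient part of the criterion

### 3.1 Residuals on the uniform scale

Multiplying the $j$th residual by $\sigma_j$ does not change (2). The variable $\sigma_j\varepsilon_j$ has density $f$ and is independent of $(\sigma_j,X_j)$. We rename it $\varepsilon_j$, so the residuals become $e_j(\theta)=\varepsilon_j-d_j(\theta)$ and the sum in Theorem 1(i) becomes $\sum s(\varepsilon_j)z_j$. "Observation $j$" now means $(\varepsilon_j,\sigma_j,X_j)$.

By H1, $f$ is bounded and Hölder continuous of order $1/2$. The residuals have the symmetric density $\pi_\theta(x)=\mathsf Ef(x+d(\theta))$. Let $\Pi_\theta$ be its distribution function, and put
$$V_j=\Pi_\theta(e_j(\theta)),\qquad U_i=\Pi_\theta(Z_i(\theta)).$$
For each $\theta$ the $V_j$ are i.i.d. uniform on $(0,1)$, and the $U_i$ are the ordered values of the $V_j$ and $1-V_j$. Define functions on $(0,1)$, extended by zero, through
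$$L_\theta(V)=\pi_\theta(e),\quad \varphi_\theta(V)=\mathsf E[s(\varepsilon)\mid V],\quad\mu_\theta(V)=\mathsf E[\nabla e\mid V],\quad g_\theta=L_\theta\mu_\theta .$$
We often omit $\theta$. About $1/2$, the function $L$ is even and the other three are odd. Also $L>0$ a.e. on $(0,1)$.

**Lemma 1.** *(a) $L$ and $g$ are absolutely continuous and vanish at $0$ and $1$. Moreover $L'=-\varphi$, $\|\varphi\|+\|g'\|+\sup|\mu|\le C$ and $\|\mu\|\le C|t|$.*

*(b) As $\theta\to\bar\theta$, the quantities $\|\varphi_\theta(V(\theta))-s(\varepsilon)\|_2$, $\|\varphi_\theta-\varphi_{\bar\theta}\|$ and $\|g_\theta'\|$ tend to zero.*

*(c) There is a Lipschitz function $K$ on $\Theta$ with $\nabla K=\int\varphi\mu$ a.e., $K\ge|t|^2/C$, and $K=\frac12t^\top\mathbf M_Ft+o(|t|^2)$ as $t\to0$.*

*Proof.* (a) We have $g\circ\Pi=J$, where $J(x)=-\mathsf E[\nabla d\,f(x+d)]$. Differentiate $\pi$ and $J$ in $x$ and substitute $u=\Pi(x)$. This gives $L'=-\varphi$ and $g'(V)=-\mathsf E[s(\varepsilon)\nabla e\mid V]$, and hence everything except the last bound. Since $\mathsf E\nabla d=0$,
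$$|J(x)|^2=\big|\mathsf E[\nabla d_1\{f(x+d_1)-f(x+d_2)\}]\big|^2\le C\pi(x)\,\mathsf E\big\{\sqrt f(x+d_1)-\sqrt f(x+d_2)\big\}^2 .$$
Thus $\|\mu\|^2=\int|J|^2/\pi\le C\,i(f)|t|^2$.

(b) For $\chi\in C_c^\infty(\mathbb R)$, put $\epsilon_\chi=\|s(\varepsilon)-\chi(\varepsilon)\|_2$. This can be made arbitrarily small, and $\|s(\varepsilon)-\chi(e)\|_2\le\epsilon_\chi+C_\chi|t|$. Conditioning on $V$ and using (a) gives
$$\|\varphi(V)-\chi(e)\|_2+\|g'\|\le C\epsilon_\chi+C_\chi|t|.$$
This proves the first and third limits. For the second, approximate $\varphi_{\bar\theta}$ by continuous functions to see that $\varphi_{\bar\theta}(V(\theta))\to\varphi_{\bar\theta}(V(\bar\theta))=s(\varepsilon)$ in $L^2$.

(c) For $b>0$, put $I_b(y)=-\int_0^y\log(b+x)\,dx$ and $K_b(\theta)=\int I_b(\pi_\theta)-\int I_b(f)$. Since $\nabla\pi_\theta=-J'$, integration by parts gives $\nabla K_b=\int\varphi\mu L/(b+L)$. As $b\downarrow0$ this converges boundedly to $\int\varphi\mu$. So $K_b$ has a Lipschitz limit $K$, whose increments are line integrals of $\int\varphi\mu$.

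Strong concavity of $I_b$ gives
$$K(\theta)\ge(2\sup f)^{-1}\int\operatorname{Var}f(x+d(\theta))\,dx.$$
This is positive unless $d(\theta)$ is a.s. constant, which by symmetry and H2 forces $\theta=\bar\theta$. Finally,
$$\int\varphi\mu=-\mathsf E[\chi(\varepsilon-d)\nabla d]+\mathsf E[\{\varphi(V)-\chi(e)\}\mu(V)]=\mathsf E[\chi'(\varepsilon)]\,\Sigma t+O(\epsilon_\chi|t|+C_\chi|t|^2).$$
Since $\mathsf E\chi'(\varepsilon)=\int\chi sf=i(f)+O(\epsilon_\chi)$, the expansion of $K$ follows. Compactness gives the lower bound. ∎

Differentiating $V_j$ gives
$$\nabla V_j=L(V_j)\nabla e_j-g(V_j)=L(V_j)\{\nabla e_j-\mu(V_j)\}. \tag{5}$$
In particular, $|\nabla V_j|\le C$ and $\nabla V_j=-f(\varepsilon_j)z_j+O(|t|^{1/2})$.

At a fixed $\theta$ there are a.s. no ties, and (5) also holds for $(U_i,Z_i)$. Given the residuals at this $\theta$, the vectors $\nabla e_j-\mu(V_j)$ are independent, centred and bounded. This is the conditional independence of concomitants (Bhattacharya, 1974). For any coefficients $c_i$ that are functions of these residuals, Hoeffding's inequality therefore gives
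$$\Big\|\frac1N\sum_ic_i\{\nabla Z_i-\mu(U_i)\}\Big\|_q+\Big\|\frac1N\sum_ic_i\nabla U_i\Big\|_q\le\frac C{\sqrt n}\Big\|\Big(\frac1N\sum_ic_i^2\Big)^{1/2}\Big\|_q . \tag{6}$$

Sobolev embedding, a familiar device in likelihood theory, makes such pointwise bounds uniform.

**Lemma 2.** *Let $q>p$ and $0<r_n\le1$. Let $R_n$ be random Lipschitz functions on $\Theta$ with $R_n(\bar\theta)=0$. Suppose that for a.e. $\theta$, almost surely,*
$$|\nabla R_n(\theta)|\le a_n(\theta)|t|+r_nB_n(\theta),$$
*where $a_n\ge0$ is nonrandom, $B_n\ge0$, and $a_n(\theta)+\|B_n(\theta)\|_q\le C$. Suppose also that $a_n(\theta_n)\to0$ whenever $\theta_n$ is constant or tends to $\bar\theta$. Then, uniformly on $\Theta$,*
$$|R_n(\theta)|\le o(1)(|t|+r_n)^2+O_P(1)\,r_n^{1/2}(|t|+r_n)^{3/2}.$$
*If in addition $\|B_n(\theta_n)\|_q\to0$ whenever $\theta_n=\bar\theta+O(r_n)$, then $R_n=o_P(|t|^2+r_n^2)$ uniformly.*

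*Proof.* Let $\Theta_k=\Theta\cap\{|t|\le2^kr_n\}$ for $k=0,1,\dots$, stopping when $\Theta_k=\Theta$. Let $[\,\cdot\,]_k$ be the $L^q$ norm for the uniform probability on $\Theta_k$. These convex sets have bounded ratio of diameter to inradius, so Morrey's inequality gives
$$\sup_{\Theta_k}|R_n|\le C2^kr_n[\nabla R_n]_k.$$
The asserted bound follows, with coefficients $C\max_k[a_n]_k$ and $C\sum_k2^{-k/2}[B_n]_k$.

The first coefficient tends to zero. Indeed, along a subsequence the maximizing radius either tends to zero, and the hypothesis applies directly, or stays bounded below, and dominated convergence applies. The second has mean at most $C\sum_k2^{-k/2}\sup_{\Theta_k}\|B_n\|_q$. This is bounded, and it tends to zero under the additional hypothesis. ∎

### 3.2 Uniform spacings

Fix a smooth function $\ell$ with compact support in $(-1,1)$ such that $\ell(x)=\log(1+x)-x$ for $|x|\le1/2$. Put $\xi_i=(U_{i+m}-U_i)/\delta-1$ for $1\le i\le N-m$, and $\xi_i=0$ otherwise. Define
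$$S(\theta)=\frac1N\sum_i\ell(\xi_i),\qquad\zeta_i=\frac{\ell'(\xi_{i-m})-\ell'(\xi_i)}\delta .$$
The law of $S(\theta)$ does not depend on $\theta$. Write $\zeta_{(j)}$ for the coefficient $\zeta_i$ with $U_i=V_j$. Since $\zeta_{N+1-i}=-\zeta_i$,
$$\nabla S=\frac1N\sum_i\zeta_i\nabla U_i=\frac1n\sum_j\zeta_{(j)}\nabla V_j .$$
We need three facts about the points $U_i$.

*Moments.* Condition on $V_1$, and let $0<x<1$. Suppose that the $m$th point on one side of $V_1$ exists, at a distance $D$ with $|D/\delta-1|>x$. Then the count in an adjacent interval of length $\delta(1\pm x)$ deviates from its mean by at least $mx-2$. By Bernstein's inequality this has probability at most $Ce^{-mx^2/C}$. Hence
$$\mathsf E[\,|\zeta_{(1)}|^q\mid V_1]^{1/q}\le C/(\delta\sqrt m). \tag{7}$$

*Counts.* Let $\Omega_n$ be the event that, for every $\theta$ and every interval $I\subset(0,1)$, the number of $U_i$ in $I$ differs from $N|I|$ by at most $\lambda(1+\sqrt{N|I|})$. Use Bernstein's inequality, grids of mesh $n^{-2}$ for $\theta$ and the endpoints, and $|\nabla V_j|\le C$. They show that $\mathsf P(\Omega_n^c)$ decays faster than any power of $n$.

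For $b\in(0,1)$, let $D$ be the distance from $b$ to the $m$th point on a given side, if it exists. Let $\nu$ be the number of points within $\delta$ of $b$ on that side. On $\Omega_n$,
$$D/\delta-1=O(\lambda m^{-1/2}),\qquad D/\delta-1=1-\nu/m+O(\lambda^2m^{-3/4}), \tag{8}$$
the second relation holding for $b\in[2\delta,1-2\delta]$. It is the Bahadur representation, obtained by counting the points at distances between $D$ and $\delta$. Both relations survive the insertion or deletion of a bounded number of points. Also $U_m\le2\delta$ on $\Omega_n$.

*Insertion.* Let $F(a,b)$ be absolutely continuous in $b$ and zero for $b-a\ge2\delta$. For a finite configuration $y_1<y_2<\cdots$, let $b^-$ and $b^+$ denote the $m$th points to the left and right of $b$, placed at $\mp\infty$ if missing. Inserting a point $x$ changes $\sum_iF(y_i,y_{i+m})$ by
$$F(x,x^+)-\int_x^{x^+}\partial_2F(b^-,b)\,db. \tag{9}$$
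Indeed, one new window starts at $x$, and the right end of each window containing $x$ moves back to the preceding point.

**Lemma 3.** *The vector $\Gamma=N^{-1}\sum_i\zeta_ig(U_i)$ satisfies $\|\Gamma\|_q\le Cn^{-1/2}\|g'\|$.*

*Proof.* We have $\mathsf E\Gamma=\int g(u)\,\mathsf E[\zeta_{(1)}\mid V_1=u]\,du$. If $u$ is farther than $2\delta$ from $\{0,\frac12,1\}$, reflection about $u$ preserves the law of the points in $(u-2\delta,u+2\delta)$ and reverses the sign of $\zeta_{(1)}$. The conditional mean is then zero. For the remaining $u$ we have $|g(u)|\le\sqrt{2\delta}\,\|g'\|$, because $g$ vanishes at $0,\frac12,1$. By (7), $|\mathsf E\Gamma|\le C\sqrt{\delta/m}\,\|g'\|\le Cn^{-1/2}\|g'\|$.

Next, $\Gamma=\sum_iF(U_i,U_{i+m})$ with
$$F(a,b)=m^{-1}\{g(b)-g(a)\}\,\ell'((b-a)/\delta-1).$$
By (9), inserting $x$ into any configuration changes this sum by at most $CB(x)/n$, where $B(x)=\delta^{-1}\int_{x-2\delta}^{x+2\delta}|g'|$. The function $B$ is even about $1/2$, with $\|B\|\le4\|g'\|$ and $B\le2\delta^{-1/2}\|g'\|$. By (4), and then (3) applied to $\sum B(V_j)^2$,
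$$\|\Gamma-\mathsf E\Gamma\|_q\le\frac Cn\Big\|\Big(\sum_jB(V_j)^2\Big)^{1/2}\Big\|_q\le Cn^{-1/2}\|g'\|.\qquad∎$$

### 3.3 The expansion

**Proposition 1.** *Uniformly on $\Theta$,*
$$\hat H_n(\theta)-\hat H_n(\bar\theta)=K(\theta)-n^{-1/2}t^\top\Delta_n+S(\theta)-S(\bar\theta)+o_P(|t|^2+1/n).$$
*Here $\Delta_n=n^{-1/2}\sum_j\tilde s(\varepsilon_j)z_j$, where $\tilde s$ is $s$ clipped at $\pm C_1\delta^{-1/2}$ for a constant $C_1$. In particular, $\Delta_n=n^{-1/2}\sum_js(\varepsilon_j)z_j+o_P(1)$.*

*Proof.* Work on $\Omega_n$, where $|\xi_i|\le1/2$ and $\hat H_n$ is finite and Lipschitz. Put $\bar L_i=(U_{i+m}-U_i)/(Z_{i+m}-Z_i)$. Differentiation and (5) give
$$\nabla(\hat H_n-S)=\frac1N\sum_i\psi_i\nabla Z_i+\Gamma, \tag{10}$$
where
$$\psi_i=\frac{\bar L_{i-m}-L(U_i)}{U_i-U_{i-m}}\mathbf 1_{i>m}+\frac{L(U_i)-\bar L_i}{U_{i+m}-U_i}\mathbf 1_{i\le N-m}+\frac{L(U_i)}\delta(\mathbf 1_{i>N-m}-\mathbf 1_{i\le m}).$$

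We first compare $\psi_i$ with $\varphi(U_i)$. Put
$$A(u)=\frac1\delta\int_{-2\delta}^{2\delta}|\varphi(u+x)|\,dx,\qquad\omega(u)=\frac1\delta\int_{-2\delta}^{2\delta}|\varphi(u+x)-\varphi(u)|\,dx.$$
Then $A\le\omega+4|\varphi|$ and $A\le C\delta^{-1/2}$. The oscillation of $L$ on $[u-2\delta,u+2\delta]$ is at most $\delta A(u)$. The number $\bar L_i$ is the average of $\pi$ on $[Z_i,Z_{i+m}]$, so it is a value of $L$ on $[U_i,U_{i+m}]$. Using $L(0)=L(1)=0$ for the last term of $\psi_i$, we obtain
$$|\psi_i|\le CA(U_i)\le C_1\delta^{-1/2}.$$

Suppose now that $L(U_i)\ge\delta^{1/4}$. Then $m<i\le N-m$, and $L\ge\delta^{1/4}/2$ on both adjacent windows. On each window $\bar L$ is the harmonic mean of $L$. It differs from the arithmetic mean by at most $(\operatorname{osc}L)^2/\min L\le C\delta^{5/4}A(U_i)$. With arithmetic means in place of $\bar L$, each of the two quotients in $\psi_i$ equals $\varphi(U_i)/2+O(\omega(U_i))$, since $L'=-\varphi$.

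Let $\tilde\varphi$ be $\varphi$ clipped at $\pm C_1\delta^{-1/2}$, and put $\rho_i=\psi_i-\tilde\varphi(U_i)$. We have shown that $|\rho_i|\le b(U_i)$ for every $i$, where
$$b=C\min\big\{\omega+\delta^{1/4}|\varphi|+|\varphi|\mathbf 1_{L<\delta^{1/4}},\ \delta^{-1/2}\big\}.$$
The quantity $\|b\|+\|\tilde\varphi-\varphi\|$ is bounded. It tends to zero for fixed $\theta$, by continuity of translation in $L^2$. It also tends to zero along any $\theta_n\to\bar\theta$, because $\varphi_{\theta_n}$ then converges in $L^2$ and $L_{\theta_n}$ converges uniformly.

Let $R_n$ be the remainder in the proposition, set to zero outside $\Omega_n$. By (10), on $\Omega_n$ its gradient is the sum of the following five terms.

1. The centred average of $\tilde\varphi(V_j)\nabla e_j+\tilde s(\varepsilon_j)z_j$. By (3), its $L^q$ norm is at most $Cn^{-1/2}(\|\tilde\varphi(V)\nabla e+\tilde s(\varepsilon)z\|_2+m^{-1/2})$.
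2. The vector $\int(\tilde\varphi-\varphi)\mu$, of length at most $C\|\tilde\varphi-\varphi\|\,|t|$.
3. The sum $N^{-1}\sum\rho_i\{\nabla Z_i-\mu(U_i)\}$. Apply (6) with $c_i=\rho_i\mathbf 1\{|\rho_i|\le b(U_i)\}$, and then (3). Its $L^q$ norm is at most $Cn^{-1/2}(\|b\|+m^{-1/2})$.
4. The sum $N^{-1}\sum\rho_i\mu(U_i)$, of length at most $n^{-1}\sum_j(b|\mu|)(V_j)$. This average has mean at most $C\|b\|\,|t|$. Its deviation from the mean has $L^q$ norm at most $Cn^{-1/2}(\|b\|+m^{-1/2})$.
5. The vector $\Gamma$ of Lemma 3.

By Lemma 1(b), all the hypotheses of Lemma 2 hold with $r_n=n^{-1/2}$. ∎

## 4 Adaptive estimation and its threshold

Let $k$ be the $1$-periodic function equal to $\Lambda(v/\delta)-\delta$ for $|v|\le1/2$. Define
$$\kappa_\theta(j,l)=k(V_j-V_l)+k(V_j+V_l),\qquad W(\theta)=-\frac1{nm}\sum_{j<l}\kappa_\theta(j,l).$$
Both $k$ and $k'$ have mean zero. With (5), this shows that $\kappa_\theta$ and $\nabla\kappa_\theta$ have mean zero given either observation. Also $|\kappa_\theta|\le2$, and $|\kappa_\theta|$ has conditional mean at most $4\delta$ given either observation.

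**Lemma 4.** *Put $\epsilon_n=\lambda^2(m^{-1/4}+\delta^{1/2})$. Uniformly in $\theta$,*
$$\|\nabla S\|_q+\|\nabla W\|_q\le C\tau,\qquad\|\nabla S-\nabla W\|_q\le C\tau\epsilon_n,\qquad\|S-\mathsf ES-W\|_q\le\frac{C\epsilon_n}{\sqrt{nm}}.$$

*Proof.* All these variables are bounded by powers of $n$, so $\Omega_n^c$ contributes negligibly.

We have $\nabla W=n^{-1}\sum_j\tilde\zeta_j\nabla V_j$ with $\tilde\zeta_j=(\nu_j^--\nu_j^+)/(m\delta)$. Here $\nu_j^-$ and $\nu_j^+$ count the points $\pm V_l$, $l\ne j$, within $\delta$ to the left and right of $V_j$ on $\mathbb R/\mathbb Z$. By (3), applied given $V_j$, $\|\tilde\zeta_j\|_q\le C/(\delta\sqrt m)$. Together with (6) and (7), this proves the first bound.

By (8) and $\ell'(x)=-x+O(x^2)$, we have $|\zeta_{(j)}-\tilde\zeta_j|\le C\lambda^2m^{-3/4}/\delta$ when $V_j\in[2\delta,1-2\delta]$. For the $O(m)$ other indices, both coefficients are $O(\lambda m^{-1/2}/\delta)$. Now (6) gives the second bound.

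For the third, delete the $j$th pair of points, keeping all normalizing constants. Apply (9) to $F(a,b)=\ell((b-a)/\delta-1)$. By (8), inserting $x\in[4\delta,1-4\delta]$ into the configuration $(y_i)$ changes $\sum\ell(\xi_i)$ by
$$\frac1\delta\int_x^{x+\delta}\Big(1-\frac{\#\{i:b-\delta<y_i\le b\}}m\Big)db+O(\lambda^2m^{-3/4})=-\frac1m\sum_ik(x-y_i)+O(\lambda^2m^{-3/4}).$$
For other $x$, both the change and $m^{-1}\sum_ik(x-y_i)$ are $O(\lambda m^{-1/2})$.

Insert $x$ and then $1-x$, and divide by $N$. The main terms add up to the change in $W$, up to $O(1/(nm))$. So $S-W$ changes by at most
$$Cn^{-1}\big(\lambda^2m^{-3/4}+\lambda m^{-1/2}\mathbf 1_{x\notin[4\delta,1-4\delta]}\big).$$
Use this for $x=V_j$ and for an independent copy of $V_j$, and apply (4). ∎

Lemma 2, applied to $S-S(\bar\theta)$, bounds this difference by $O_P(1)r^{1/2}(|t|+r)^{3/2}$. Since $K\ge|t|^2/C$, Proposition 1 yields
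$$\hat\theta^n-\bar\theta=O_P(r). \tag{11}$$
When $r>1$, this holds trivially.

**Lemma 5.** *Let $\delta+|\theta-\bar\theta|+|\theta'-\bar\theta|\le\varrho\to0$, and put $\mathcal D=(d_1-d_2)(\theta)-(d_1-d_2)(\theta')$. Then*
$$2nm\,\mathsf E[W(\theta)W(\theta')]=\mathsf E\,\Lambda_2\big(f(\varepsilon_1)\mathcal D/\delta\big)+O\big(\varrho^{1/8}+\mathsf P\{f(\varepsilon)<\varrho^{1/4}\}\big).$$

*Proof.* The left side is $(1-1/n)\mathsf E[\kappa_\theta\kappa_{\theta'}]/(2\delta)$. Put $\Lambda^\pm_\theta=k(V_1\pm V_2)+\delta$. The processes $V_2(\cdot)$ and $1-V_2(\cdot)$ have the same law, so
$$\tfrac12\mathsf E[\kappa_\theta\kappa_{\theta'}]=\mathsf E[\Lambda^-_\theta\Lambda^-_{\theta'}]+\mathsf E[\Lambda^-_\theta\Lambda^+_{\theta'}]-2\delta^2.$$
The second product vanishes unless, at $\theta$ and modulo $1$, $V_1-V_2=O(\delta)$ and $V_1+V_2=O(\varrho)$. Its mean is therefore $O(\delta\varrho)$.

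For the first product, put $y=f(\varepsilon_1)$. The event $y<\varrho^{1/4}$ contributes at most $\delta$ times its probability. Off this event, Hölder continuity shows that $f$, $\pi_\theta$ and $\pi_{\theta'}$ all equal $y(1+O(\varrho^{1/8}))$ within $3\varrho^{3/4}$ of $\varepsilon_1$. Thus $\Lambda^-_\theta=\Lambda(y(e_1-e_2)/\delta)+O(\varrho^{1/8})$ when $|e_1-e_2|\le2\delta/y$, and $\Lambda_\theta^-=0$ otherwise. The same holds at $\theta'$. Integration over $\varepsilon_2$ gives $\delta\{\Lambda_2(y\mathcal D/\delta)+O(\varrho^{1/8})\}$. ∎

We shall use the following theorem of Jammalamadaka and Janson (1986, Theorem 2.1). Let $\sum_{j<l}h_n(j,l)$ be a centred $U$-statistic of i.i.d. observations, with symmetric kernel and standard deviation $\varsigma_n$. After division by $\varsigma_n$ it is asymptotically standard normal, provided that
$$\sup|h_n|+n\sup\mathsf E[\,|h_n(1,2)|\mid\text{observation }1]=o(\varsigma_n). \tag{12}$$

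*Proof of Theorem 1(i).* Here $r=o(\delta)$. Also $\tau\epsilon_n=o(r)$, because $\tau\lambda^2\delta^{1/2}\le\lambda^2/m=o(n^{-1/2})$.

The function $k'$ is a step function bounded by $1/\delta$, with three jumps per period. So $k'(V_1\pm V_2)$ takes different values at $\theta$ and $\bar\theta$ with probability $O(|t|)$. With the estimates following (5), this gives $\|\nabla\kappa_\theta-\nabla\kappa_{\bar\theta}\|_2^2\le C|t|/\delta^2$. By degeneracy,
$$\|\nabla W(\theta)-\nabla W(\bar\theta)\|_2\le C\tau(|t|/\delta)^{1/2}.$$
Interpolation with the $L^{2q}$ bound of Lemma 4 now shows that $\|\nabla S(\theta)-\nabla W(\bar\theta)\|_q=o(r)$ for $t=O(r)$.

Apply Lemma 2 to $S(\theta)-S(\bar\theta)-t^\top\nabla W(\bar\theta)$. Proposition 1 becomes
$$\hat H_n(\theta)-\hat H_n(\bar\theta)=K(\theta)-t^\top\Xi_n+o_P(|t|^2+r^2),\qquad\Xi_n=n^{-1/2}\Delta_n-\nabla W(\bar\theta)=O_P(r).$$
Compare the values at $\hat\theta^n$ and at $\bar\theta+\mathbf M_F^{-1}\Xi_n$, using (11) and Lemma 1(c). This gives
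$$\hat\theta^n-\bar\theta=\mathbf M_F^{-1}\Xi_n+o_P(r).$$
If $m/n^{2/3}\to\infty$, then $\tau=o(n^{-1/2})$ and the linear representation follows.

In general, the two terms of $\Xi_n$ are uncorrelated, by degeneracy. At $\bar\theta$ we have $\nabla V_j=-L(V_j)z_j$, where $z_j$ is centred and independent of $V_j$. Since $\int_0^1(k')^2=2/\delta$ and $\int_0^1L^2=\int f^3$,
$$\operatorname{Cov}\nabla\kappa_{\bar\theta}=\frac8\delta\Big(\int f^3\Big)\Sigma+O(1).$$
The remainder comes from $k'(V_1-V_2)k'(V_1+V_2)$, which is nonzero with probability $O(\delta^2)$. Hence
$$\operatorname{Cov}\Xi_n=\frac{\mathbf M_F}n+\frac{8n}{m^3}\Big(\int f^3\Big)\Sigma+o(r^2)=\frac{v_n}n\mathbf M_F+o(r^2).$$
Every nonzero linear form in $\Xi_n$ is a $U$-statistic with standard deviation of order $r$. The left side of (12) is $O(m^{-1}+(nm)^{-1/2})=o(r)$. The Cramér–Wold device completes the proof. ∎

*Proof of Theorem 1(ii).* Now $r\asymp\tau\asymp\delta\asymp n^{-2/5}$ and $\epsilon_n\to0$. By Lemmas 2 and 4,
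$$(S-W)(\theta)-(S-W)(\bar\theta)=o_P(|t|^2+r^2).$$
Put $\mathcal W_n(u)=n^{4/5}W(\bar\theta+n^{-2/5}u)$. Proposition 1 gives, uniformly on compact sets,
$$n^{4/5}\{\hat H_n(\bar\theta+n^{-2/5}u)-\hat H_n(\bar\theta)\}=\tfrac12u^\top\mathbf M_Fu+\mathcal W_n(u)-\mathcal W_n(0)+o_P(1).$$

By Lemma 5, the covariances of $\mathcal W_n$ converge to those of $\mathcal W$. For a linear combination of values of $\mathcal W_n$, the left side of (12) is $O(n^{-1/5})$. So the finite-dimensional laws converge. Since $\|\nabla\mathcal W_n\|_q\le C$, Morrey's inequality gives tightness on compact sets.

By stationarity, $\mathcal W(u)=o(|u|^2)$ a.s. as $|u|\to\infty$, so the limiting criterion has a minimizer. A continuous Gaussian process on $\mathbb R^p$ with nondegenerate increments has a.s. at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The argmin theorem and (11) complete the proof. ∎

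## 5 Estimation with short spacings

We now prove Theorem 1(iii). Put
$$\alpha=\Big(\frac{\varpi}{3nm}\Big)^{1/2},\quad T=\frac{\sqrt\alpha}\delta,\quad\beta=\sqrt{2p\log T},\quad T_1=\frac T{\sqrt\beta},\quad\hat w=\frac{\hat\theta^n-\bar\theta}\delta .$$
Then $T^4\asymp n^3/m^5\to\infty$ and $T\le n$. The factor $1/(\delta T_1)=\sqrt{\beta/\alpha}$ is asymptotic to the normalization in the theorem. We must therefore show that $\hat w/T_1\xrightarrow{\rm d}\mathcal N(0,\mathbf M_F^{-1})$. Below, $\gamma>0$ is a sufficiently small constant and $Q(y)=\frac12y^\top\mathbf M_Fy$.

*Step 1: reduction to $W$.* For $\theta=\bar\theta+\delta w$, write
$$G(w)=-\frac{W(\theta)}\alpha=\sum_{l\le n}D_l(w),\qquad D_l(w)=\frac1{nm\alpha}\sum_{j<l}\kappa_\theta(j,l).$$
The $D_l$ are martingale differences. By (3), applied given observation $l$, $\|D_l(w)\|_q\le Cn^{-1/2}$. Thus $\|G(w)\|_q\le C$. Lemma 4 gives $\|\nabla G(w)\|_q\le C$.

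Both $S$ and $W$ are $Cn^2$-Lipschitz, and $\mathsf ES$ does not depend on $\theta$. Take a grid of mesh $n^{-4}$, and use Lemma 4 and Markov's inequality with large $q$. This gives
$$\sup_\Theta|S-\mathsf ES-W|=O_P(\alpha n^{-\gamma}),\qquad\sup_\Theta|W|=O_P(\alpha n^{1/20}).$$
As $\alpha\le n^{-1/2}$, Proposition 1 implies $\hat\theta^n-\bar\theta=o_P(n^{-1/5})$. Also $\hat w=O_P(T^2)$ by (11). So, with probability tending to one,
$$|\hat w|\le T_*:=\min(T^3,\,n^{-1/5}/\delta),$$
and $T_*/T\to\infty$. Since $\beta/(n\alpha)\to0$, Proposition 1 also gives, uniformly for $|w|\le2T_*$,
$$\frac\beta\alpha\hat H_n(\bar\theta+\delta w)=C_n-\beta G(w)+Q(w/T_1)+o_P\big(1+Q(w/T_1)\big), \tag{13}$$
where the random variable $C_n$ does not depend on $w$.

*Step 2: separated cubes.* Let $h=(\log T)^{18/a}$, with $a$ from H3. Tile $\mathbb R^p$ by cubes of side $h^2$, and shrink each about its centre to side $h^2-h$. By averaging over translations, the tiling can be chosen nonrandomly so that $\hat w$ misses the shrunken cubes with probability at most $p/h$.

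Keep the shrunken cubes that meet $\{|w|\le T_*\}$, and denote their centres by $T_1y_i$. Place a translate of the same grid, of mesh about $1/T$, in each cube. There are $P\le CT^{4p}$ grid points in all. By Morrey's inequality, replacing $w$ by a nearest grid point changes $G$ by $O_P(T^{-1+4p/q})$, uniformly. For large $q$ this is $o_P(1/\beta)$.

Let $\mathcal M_i$ be the maximum of $G$ on the $i$th grid, and put
$$\Upsilon(\mathcal A,c)=\max_{y_i\in\mathcal A}\{\beta\mathcal M_i-cQ(y_i)\}.$$
Let $\hat y$ be the $y_i$ of the cube containing $\hat w$, or $0$ if there is none. Then $\hat y-\hat w/T_1=o_P(1)$. Fix $\epsilon\in(0,1)$, and let $\mathcal A$ be a bounded box with nonempty interior or the complement of one. By (13),
$$\mathsf P(\hat y\in\mathcal A)\le\mathsf P\{\Upsilon(\mathcal A^c,1+\epsilon)-\Upsilon(\mathcal A,1-\epsilon)\le\epsilon\}+o(1). \tag{14}$$

*Step 3: Gaussian replacement.* We use Lindeberg's method, smoothing the maxima as in Chernozhukov et al. (2013). Each $\Upsilon$ in (14) is a maximum of at most $P$ terms $x_\nu$. Replace it by $b^{-1}\log\sum_\nu e^{bx_\nu}$ with $b=(\log T)^2$. The error is at most $(\log P)/b=o(1)$.

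Composing the difference with a smooth step function gives a function $\Psi$ of the $P$ values of $G$ with these properties:

- It lies between the indicator of the event on the right of (14) and that of the same event with threshold $4\epsilon$.
- It is unchanged when a common constant is added to all its arguments.
- The absolute values of all its second and third partial derivatives sum to at most $C_\epsilon(\beta b)^3\le C_\epsilon'(\log T)^8$.

Replace the vectors $D_n,D_{n-1},\dots$ successively by independent centred Gaussian vectors with the same covariances. In each Taylor expansion the first order terms have mean zero. The second order terms involve the fluctuation of
$$\mathsf E[D_l(w)D_l(w')\mid\text{observations }1,\dots,l-1]=\frac1{(nm\alpha)^2}\sum_{j,j'<l}\mathcal K(j,j'),$$
where $\mathcal K(j,j')$ is the mean of $\kappa_\theta(j,l)\kappa_{\theta'}(j',l)$ over observation $l$.

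We have $|\mathcal K|\le8\delta$. For $j\ne j'$ and given either observation, $\mathcal K$ has mean zero and mean absolute value at most $16\delta^2$, hence second moment at most $C\delta^3$. By (3) and Burkholder's inequality, the off-diagonal sum has $L^q$ norm at most $Cn\delta^{3/2}$. The centred diagonal sum has norm at most $C\delta\sqrt n\le Cn\delta^{3/2}$. So each conditional covariance differs from its mean by $O(\sqrt\delta/n)$ in $L^q$.

Take maxima over the coordinates, bound the third order terms using $\|D_l(w)\|_q\le Cn^{-1/2}$, and sum over $l$. The total change in $\mathsf E\Psi$ is at most
$$C_\epsilon(\log T)^8P^{3/q}(\sqrt\delta+n^{-1/2}).$$
This tends to zero for large $q$.

The resulting Gaussian vector has the covariance of $G$. By Lemma 5 with $\varrho=5n^{-1/5}$, and H3, this covariance is
$$\frac{1-\varpi}\varpi+\frac32\,\mathsf E\big[\Lambda_2(f(\varepsilon)\mathcal D/\delta)\mid d_1\not\equiv d_2\big]+O(n^{-\gamma}),$$
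where $\mathcal D/\delta=(z_1-z_2)^\top(w-w')+O(\varrho|w-w'|)$.

For two points in the same cube, the middle term is $\mathcal C(w-w')+O(n^{-\gamma})$, where
$$\mathcal C(w)=\tfrac32\,\mathsf E\big[\Lambda_2\big(f(\varepsilon)(z_1-z_2)^\top w\big)\mid d_1\not\equiv d_2\big].$$
Since $\Lambda_2$ is positive definite and $C^2$, $\mathcal C$ is a correlation function with $1-\mathcal C(w)\le C|w|^2$.

For points in different cubes, let $v$ be the unit vector along $w-w'$. The integrand vanishes unless $f(\varepsilon)|v^\top(z_1-z_2)|\le2/h+C\varrho$. By H3, the middle term is $O((1/h+\varrho)^{a/2})=O((\log T)^{-9})$.

By Gaussian interpolation, changing all covariances by $O((\log T)^{-9})$ changes $\mathsf E\Psi$ by $o(1)$. The constant $(1-\varpi)/\varpi$ corresponds to a common additive variable, which $\Psi$ ignores. Consequently (14) remains true, with threshold $4\epsilon$, when the $\mathcal M_i$ are replaced by independent copies of $\mathcal M$. Here $\mathcal M$ is the maximum over one grid of a centred Gaussian field with covariance $\mathcal C$.

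*Step 4: the extremes.* By Dudley's entropy bound, the median $x_0\ge0$ of $\mathcal M$ is $O(\sqrt{\log h})=o(\beta)$. Let $\Phi$ be the standard normal distribution function, and put $\mathcal H(x)=\Phi^{-1}(\mathsf P\{\mathcal M\le x\})$. This function is concave by the inequality of Ehrhard (1983). Gaussian isoperimetry and comparison with a single coordinate give
$$x-x_0\le\mathcal H(x)\le x\qquad(x\ge x_0).$$
The slopes of $\mathcal H$ on $[\beta/2,\infty)$ therefore lie between $1$ and $1+o(1)$.

Define $x_n$ by $(T_1/h^2)^p\,\mathsf P(\mathcal M>x_n)=1$. Then $x_n\sim\mathcal H(x_n)\sim\beta$. The normal tail estimates give
$$(T_1/h^2)^p\,\mathsf P\{\beta(\mathcal M-x_n)>x\}\to e^{-x}$$
locally uniformly, and the left side is at most $e^{-x/2}$ for $x\ge0$.

The $y_i$ belong to a lattice with cell volume $(h^2/T_1)^p\to0$, and they fill a ball whose radius tends to infinity. By independence and convergence of Riemann sums, for $c>0$,
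$$\mathsf P\{\Upsilon(\mathcal A,c)-\beta x_n\le x\}\to\exp\Big(-e^{-x}\int_{\mathcal A}e^{-cQ}\Big).$$
The variables for $\mathcal A$ and $\mathcal A^c$ are independent. Comparing the two Gumbel limits gives
$$\limsup_n\mathsf P(\hat y\in\mathcal A)\le\frac{\int_{\mathcal A}e^{-(1-\epsilon)Q}}{\int_{\mathcal A}e^{-(1-\epsilon)Q}+e^{-4\epsilon}\int_{\mathcal A^c}e^{-(1+\epsilon)Q}}.$$
Let $\epsilon\downarrow0$, and apply the bound to a box and to its complement. It follows that $\hat y$, and hence $\hat w/T_1$, converges to the law with density proportional to $e^{-Q}$. This law is $\mathcal N(0,\mathbf M_F^{-1})$. ∎
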